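# The exact saturation index for post-processed regularized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regularized Newton method with $K$-times iterated Tikhonov steps and parameters $\alpha_n=\alpha_0q^n$. Under a small Hölder source condition of index $\mu$, the Lepskij-type rule of Bauer and Hohage is order optimal for $1/2\le\mu\le K$. We determine how far this range extends, for worst-case deterministic noise, if the iterates may be post-processed arbitrarily. Let $T$ be the derivative at the solution, and let $F'[x]-T=(TT^*)^tV(x)(T^*T)^s$ with $V$ Lipschitz continuous, and analytic if $s>1/2$. Then the range ends exactly at $K+\min\{s,t+\frac12\}$. The only exception is $K=1$, $q=\frac12$, where it ends at $1+\min\{s,t+\frac32\}$. Richardson extrapolation followed by the Lepskij rule attains this limit. The matching lower bound holds for analytic operators, solutions satisfying all Hölder source conditions, and every affine combination of the iterates.

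AMS classification scheme numbers: 65J15, 65J20

## 1. Introduction

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a Fréchet differentiable map between real Hilbert spaces. We want to recover $x^\dagger$ from data $y^\delta$ with

$$F(x^\dagger)=y,\qquad \|y^\delta-y\|\le\delta. \tag{1}$$

Fix $K\in\mathbb N$, $q\in(0,1)$ and $\alpha_0>0$, and put $\alpha_n=\alpha_0q^n$. Starting from $x_0^\delta=x_0$, the $n$-th Newton step sets $x^\delta_{n,0}=x_0$, computes

$$x^\delta_{n,k}=\operatorname*{argmin}_{x\in\mathcal X}\Big(\|F(x_n^\delta)-y^\delta+F'[x_n^\delta](x-x_n^\delta)\|^2+\alpha_n\|x-x^\delta_{n,k-1}\|^2\Big) \tag{2}$$

for $k=1,\dots,K$, and returns $x^\delta_{n+1}=x^\delta_{n,K}$. For $K=1$ this is Bakushinskii's iteratively regularized Gauß-Newton method (IRGNM) [1]. We write $T=F'[x^\dagger]$, $A=T^*T$ and $\hat A=TT^*$, and we use the source conditions

$$x_0-x^\dagger=A^\mu w,\qquad\|w\|\le\varrho,\qquad\mu\ge\tfrac12. \tag{3}$$

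The optimal order of the error under (3) is $\delta^{2\mu/(2\mu+1)}$.

Suppose that $F'$ is Lipschitz continuous and $\varrho$ is small. The discrepancy principle then attains this order for $\mu\le K-\frac12$ (Jin & Tautenhahn [11]). Bauer & Hohage [2] reached $\mu\le K$ with a rule based on Lepskij's principle [13]. Oracle inequalities were later proved by Bauer, Hohage & Munk [3] and, for another rule, by Jin [9]. A rule that selects one iterate cannot pass $\mu=K$, since iterated Tikhonov regularization saturates there for linear problems [5].

The rule of [2], however, computes and stores many more iterates than the one it returns. For linear $F$ these contain much more information. Extrapolation of Tikhonov solutions reaches any prescribed qualification (Groetsch & King [6], Hämarik, Palm & Raus [7]). Data-driven linear combinations were proposed by Chen, Pereverzyev & Xu [4], and their order optimality has recently been studied by Kindermann [12]. For nonlinear $F$, the published saturation results known to us concern the choice of a single regularization parameter; see Jin [10].

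We ask how much accuracy can be extracted from the whole sequence $(x_n^\delta)$ when $F$ is nonlinear. The answer depends on two exponents $s,t\ge0$, which measure how strongly the nonlinear part of $F'$ smooths on either side (Assumption 2.1). For small $\varrho$ we prove that the best possible worst-case order is $\delta^{2\nu/(2\nu+1)}$, where $\nu=\min\{\mu,\mu_*\}$ and

$$\mu_*=\begin{cases}K+\min\{s,t+\frac12\},&(K,q)\ne(1,\frac12),\\[2pt] 1+\min\{s,t+\frac32\},&(K,q)=(1,\frac12).\end{cases} \tag{4}$$

In particular, this settles the question for the structural condition used in [2],

$$\begin{gathered}F'[\bar x]=R(\bar x,x)F'[x]+Q(\bar x,x),\\ \|I-R(\bar x,x)\|\le\gamma_R\|\bar x-x\|,\qquad\|Q(\bar x,x)\|\le\gamma_Q\|T(\bar x-x)\|.\end{gathered} \tag{5}$$

Under (5) the limit $K$ of [2] cannot be improved by any post-processing. If $Q=0$, it can be improved by exactly one half. For the IRGNM the best rate then rises from $\delta^{2/3}$ to $\delta^{3/4}$.

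Section 2 contains the assumptions and the stopping rule. The upper bound is proved in section 3 by an asymptotic expansion of the iterates. In section 4 we construct operators whose iterates all lie in an affine subspace that stays away from $x^\dagger$. Section 5 treats condition (5) and collects the conclusions.

## 2. Lepskij stopping rule for extrapolated iterates

Fix $s,t\ge0$, $L>0$ and $R_0\in(0,\frac12]$. Let $B$ be the closed ball of radius $R_0$ around $x^\dagger$.

**Assumption 2.1** *We have $B\subset D(F)$ and $\|T\|\le1$. Moreover:*

- *There is a map $V:B\to L(\mathcal X,\mathcal Y)$ with $V(x^\dagger)=0$ such that, for $x,\bar x\in B$,*
$$F'[x]-T=\hat A^tV(x)A^s,\qquad\|V(\bar x)-V(x)\|\le L\|\bar x-x\|.$$
- *If $s>\frac12$, then $V(x^\dagger+h)=\sum_{m\ge1}V_m(h,\dots,h)$ on $B$, with $m$-linear maps of norm $\|V_m\|\le L$.*

The assumption implies that $F'$ has Lipschitz constant $L$ on $B$. For $s=t=0$ it places no other restriction on the nonlinearity.

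Positive constants $c,C$ may depend on $K,q,\alpha_0,s,t,L,R_0$ and $\mu$. The notation $a\asymp b$ means $cb\le a\le Cb$.

Define the polynomial

$$P(X)=\sum_{l=0}^J\pi_lX^l:=\prod_{j\in\mathbb N,\ K\le j<\mu_*}\frac{1-q^jX}{1-q^j},$$

and let $\Gamma=\sum_l|\pi_l|$. With $x_m^\delta:=x_0$ for $m<0$, the extrapolated iterates are

$$z_n^\delta=\sum_{l=0}^J\pi_l\,x^\delta_{n-l}.$$

**Definition 2.1** *Let $N_{\max}=\max\{n:\alpha_n\ge K^2L\delta\}$ and $\mathcal E(n)=2\Gamma K\alpha_n^{-1/2}$. The stopping index $n_*$ is the smallest $n\in\{0,\dots,N_{\max}\}$ such that*

$$\|z_n^\delta-z_m^\delta\|\le2\mathcal E(m)\delta\qquad\text{whenever } n<m\le N_{\max}.$$

This is the rule of [2], applied to $(z_n^\delta)$. It uses neither $\mu$ nor $\varrho$, and the extrapolation needs no additional evaluations of $F$ or $F'$. The following result holds for any sequence and any increasing $\mathcal E$.

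**Theorem 2.1** ([2, Theorem 2.1]) *If $N\le N_{\max}$ and $\|z_n^\delta-x^\dagger\|\le\mathcal E(n)\delta$ for $N\le n\le N_{\max}$, then $\|z^\delta_{n_*}-x^\dagger\|\le3\mathcal E(N)\delta$.*

We shall compare this rule with all rules of the following kind.

**Definition 2.2** *Let $\mathcal H^\delta$ be the closed affine hull of all iterates $x_n^\delta$, $n\ge0$, that are defined. A post-processing rule is an arbitrary map that produces an element of $\mathcal X$ from $\delta$, $y^\delta$, the sequence $(x_n^\delta)$ and the restriction of $F$ to $\mathcal H^\delta\cap D(F)$.*

Such a rule may depend on $\mu$, $\varrho$ and all the fixed parameters. Its output need not lie in $\mathcal H^\delta$. Examples are linear and nonlinear sequence transformations, and minimization of the residual or of a Tikhonov functional over affine combinations of the iterates.

## 3. Hölder source conditions with $\mu\le\mu_*$

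Let $x_n$ and $x_{n,k}$ be the iterates for exact data. Put

$$e_n=x_n-x^\dagger,\quad e_{n,k}=x_{n,k}-x^\dagger,\quad T_n=F'[x_n],\quad S_n=\alpha_n(\alpha_n+A)^{-1}.$$

The optimality condition for (2) is

$$\alpha_n(x_{n,k}-x_{n,k-1})+T_n^*d_{n,k}=0,\qquad d_{n,k}:=F(x_n)-y+T_n(x_{n,k}-x_n). \tag{6}$$

If $x_n\in B$, define

$$G_{n,k}=\int_0^1V(x^\dagger+\vartheta e_n)A^se_n\,d\vartheta+V(x_n)A^s(e_{n,k}-e_n),\qquad H_{n,k}=V(x_n)^*\hat A^td_{n,k}.$$

Then $d_{n,k}=Te_{n,k}+\hat A^tG_{n,k}$, and (6) becomes

$$e_{n,k}=S_ne_{n,k-1}-\alpha_n^{-1}S_n\big(T^*\hat A^tG_{n,k}+A^sH_{n,k}\big). \tag{7}$$

Estimates like those of the next lemma are known [2, 9, 11]. We include a proof because we also need them for the inner iterates.

**Lemma 3.1** *Let Assumption 2.1, (1) and (3) hold, and put $\bar\mu=\min\{\mu,K\}$. If $\varrho$ is sufficiently small, then all $x_n$ lie in $B$, and for $n\ge0$, $1\le k\le K$,*

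$$\|e_n\|\le C\varrho\alpha_n^{\bar\mu},\qquad\|e_{n,k}-S_n^ke_0\|\le C\varrho^2\alpha_n^{\bar\mu},\qquad\|d_{n,k}\|\le C\varrho\alpha_n. \tag{8}$$

*If in addition $0<\delta\le\varrho$, then for $n\le N_{\max}$ we have $x_n^\delta\in B$ and*

$$\|x_n^\delta-x_n\|\le K\delta\alpha_n^{-1/2}. \tag{9}$$

**Proof**

*Step 1: exact data.* We show by induction that $\varepsilon:=\|e_n\|\le C_1\varrho\alpha_n^{\bar\mu}$, where $C_1=\max\{\alpha_0^{-\bar\mu},2q^{-\bar\mu}\}$. This is true for $n=0$.

Suppose that it holds for $n$, and write $\alpha=\alpha_n$. Then $\varepsilon\le C\varrho\sqrt\alpha$. For small $\varrho$ it follows that $x_n\in B$ and $12L\varepsilon\le\sqrt\alpha$. The norm $|v|=\|v\|+\alpha^{-1/2}\|Tv\|$ satisfies

$$|S_nv|\le|v|,\qquad|S_nv|\le\tfrac32\|v\|,\qquad|S_nT^*g|\le\tfrac32\sqrt\alpha\|g\|,\qquad|S_ne_0|\le\tfrac32\varrho\sqrt\alpha.$$

From the definitions we obtain

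$$\|G_{n,k}\|\le\tfrac32L\varepsilon(\varepsilon+|e_{n,k}|),\qquad\|d_{n,k}\|\le\tfrac52\sqrt\alpha(\varepsilon+|e_{n,k}|),\qquad\|H_{n,k}\|\le L\varepsilon\|d_{n,k}\|.$$

Hence (7) gives

$$|e_{n,k}-S_ne_{n,k-1}|\le6L\varepsilon\alpha^{-1/2}(\varepsilon+|e_{n,k}|). \tag{10}$$

In particular $|e_{n,k}|\le2|S_ne_{n,k-1}|+\varepsilon$. Thus $|e_{n,k}|\le C\varrho\sqrt\alpha$ and $\|d_{n,k}\|\le C\varrho\alpha$ for $1\le k\le K$. Inserting this in (10) and summing over the inner steps yields $\|e_{n,k}-S_n^ke_0\|\le C\varrho\varepsilon$.

Since $\|S_n^Ke_0\|\le\varrho\alpha^{\bar\mu}$, for small $\varrho$ we get

$$\|e_{n+1}\|\le2\varrho\alpha^{\bar\mu}\le C_1\varrho\alpha_{n+1}^{\bar\mu}.$$

This closes the induction and proves (8).

*Step 2: noisy data.* Inequality (9) is trivial for $n=0$. Whenever it holds for some $n\le N_{\max}$, the number $\chi_n=\|x_n^\delta-x_n\|$ is at most $\sqrt{\delta/L}$. So $x_n^\delta\in B$ if $\varrho$ is small.

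Assume (9) for some $n<N_{\max}$. Put $\tilde T=F'[x_n^\delta]$ and $v_k=x^\delta_{n,k}-x_{n,k}$. Subtracting (6) from its noisy counterpart gives

$$(\alpha_n+\tilde T^*\tilde T)v_k=\alpha_nv_{k-1}-\tilde T^*g_k-(\tilde T-T_n)^*d_{n,k},$$

where

$$g_k=y-y^\delta+F(x_n^\delta)-F(x_n)-\tilde T(x_n^\delta-x_n)+(\tilde T-T_n)(x_{n,k}-x_n).$$

By Step 1, $\|g_k\|\le\delta+\frac L2\chi_n^2+C\varrho\sqrt{\alpha_n}\chi_n$. Since $v_0=0$, it follows that

$$\chi_{n+1}\le\frac{K\delta}{2\sqrt{\alpha_n}}+\Big(\frac{KL\chi_n}{4\sqrt{\alpha_n}}+C\varrho\Big)\chi_n.$$

The bracket is at most $\frac12$, because $\alpha_n\ge K^2L\delta$ and $\varrho$ is small. This proves (9) for $n+1$. ∎

**Lemma 3.2** *Let Assumption 2.1 and (3) hold with $\frac12\le\mu\le\mu_*$ and sufficiently small $\varrho$. Then there are vectors $v_j$, independent of $n$, such that*

$$\Big\|e_n-\sum_{K\le j<\mu}\alpha_n^jv_j\Big\|\le C\varrho\alpha_n^\mu\qquad\text{for all }n\ge0.$$

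**Proof**

*Preliminaries.* For $\mu\le K$ this is (8). Let $\mu>K$. In this proof $O(\alpha_n^a)$ denotes a sequence with norm at most $C\varrho\alpha_n^a$ for all $n$. By (8), for $1\le k\le K$,

$$e_n=O(\alpha_n^K),\qquad e_{n,k}=O(\alpha_n),\qquad G_{n,k},\,H_{n,k}=O(\alpha_n^{K+1}). \tag{11}$$

We say that a sequence has an *expansion of order $\nu$* if it equals

$$\sum_{1\le j<\nu}\alpha_n^jv_j+O(\alpha_n^\nu),\qquad\|v_j\|\le C\varrho.$$

The expansion is *regular* if $v_j=A^{\nu-j}w_j$ with $\|w_j\|\le C\varrho$.

For $a>0$, the finite geometric series and the spectral theorem give

$$\Big\|S_nA^a-\sum_{1\le i<a}(-1)^{i-1}\alpha_n^iA^{a-i}\Big\|\le\alpha_n^a.$$

Consequently $S_ne_0$ has a regular expansion of every order $\nu\in[1,\mu]$, and applying $S_n$ preserves regular expansions of order $\nu$.

Let $T=UA^{1/2}$ be the polar decomposition. Up to sign, the two nonlinear terms in (7) are

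$$\alpha_n^{-1}S_nA^{t+1/2}U^*G_{n,k}\qquad\text{and}\qquad\alpha_n^{-1}S_nA^sH_{n,k}. \tag{12}$$

If these have regular expansions of order $\nu\le\mu$ for all $k$, then so have all $e_{n,k}$, by induction on $k$.

An expansion of $e_{n,K}$ gives one of $e_n=e_{n-1,K}$, since $\alpha_{n-1}=\alpha_n/q$; the index $n=0$ is covered by enlarging $C$. By (11), the coefficients of $e_n$ with $j<K$ vanish. It therefore suffices to expand all $e_{n,k}$ to order $\mu$.

*Step 1: $s\le\frac12$.* By (11), both terms in (12) are $O(\alpha_n^{K+s})$. As $\mu\le K+s$, the assertion follows.

*Step 2: $s>\frac12$.* By (11), all $e_{n,k}$ have expansions of order $1$. Suppose that they have expansions of order $\nu\in[1,\mu)$. We show that they have regular expansions of order $\nu'=\min\{\nu+\frac12,\mu\}$. Finitely many repetitions then finish the proof.

Truncate the power series of $V$. Up to $O(\alpha_n^{\nu+1})$, the sequences $G_{n,k}$ and $H_{n,k}$ become finite sums of bounded multilinear expressions of degree at least two in $e_n$ and $e_{n,k}$. Each argument is $O(\alpha_n)$ and has an expansion of order $\nu$. Hence $G_{n,k}$ and $H_{n,k}$ have expansions of order $\nu+1$. By (11), only powers $j\ge K+1$ occur in them.

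The remainders of these expansions contribute $O(\alpha_n^{\nu+1/2})$ to (12), because $\|S_nA^a\|\le\sqrt{\alpha_n}$ for $a\ge\frac12$.

A term $\alpha_n^jv$ contributes an expression $S_n(\alpha_n^{j-1}A^a\tilde v)$ with $\|\tilde v\|\le C\varrho$. Here $a=s$ for $H_{n,k}$ and $a=t+\frac12$ for $G_{n,k}$. This expression has a regular expansion of order $\nu'$ provided that

$$j-1+a\ge\mu. \tag{13}$$

By (4), condition (13) always holds for $H_{n,k}$. It holds for $G_{n,k}$ if $(K,q)\ne(1,\frac12)$.

Finally let $(K,q)=(1,\frac12)$. A term with $j=2$ can occur in the expansion of $G_{n,1}$ only if $\nu>1$. In that case $e_n=\alpha_nv_1+o(\alpha_n)$, so $e_{n+1}-\frac12e_n=o(\alpha_n)$. Therefore

$$G_{n,1}=V_1(e_n)A^s\big(e_{n+1}-\tfrac12e_n\big)+O(\alpha_n^3)=o(\alpha_n^2).$$

Thus only powers $j\ge3$ occur, and (13) follows from $\mu\le t+\frac52$. ∎

**Theorem 3.3** *Let Assumption 2.1, (1) and (3) hold with $\frac12\le\mu\le\mu_*$. There is $\varrho_0>0$, depending only on the fixed parameters and $\mu$, such that for $0<\delta\le\varrho\le\varrho_0$*

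$$\|z^\delta_{n_*}-x^\dagger\|\le C\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.$$

**Proof**
We have $\sum_l\pi_l=1$. For $n\ge J$ and integers $K\le j<\mu_*$ we also have

$$\sum_l\pi_l\alpha_{n-l}^j=\alpha_n^jP(q^{-j})=0.$$

Lemma 3.2 and (9) now give

$$\|z_n^\delta-x^\dagger\|\le C_2\varrho\alpha_n^\mu+\Gamma K\delta\alpha_n^{-1/2},\qquad n\le N_{\max}.$$

For the finitely many $n<J$ this follows directly from (8) and (9), after enlarging $C_2$.

Let $N$ be the first index at which the first term does not exceed the second. For small $\varrho_0$,

$$\alpha_N\ge c(\delta/\varrho)^{2/(2\mu+1)}\ge c\delta/\varrho\ge K^2L\delta.$$

So $N\le N_{\max}$, and Theorem 2.1 applies. The first of these lower bounds for $\alpha_N$ turns $3\mathcal E(N)\delta$ into the asserted estimate. ∎

## 4. Stronger source conditions

We now show that smoothness beyond $\mu_*$ cannot be exploited. In our examples the nonlinearity adds to the iterate $x^\delta_{n+1}$ a rational function of $A$ with a pole at $-\alpha_n$, applied to a fixed vector. The first lemma shows that such functions cannot cancel each other.

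Let $\theta=q^{1/(K+1)}$, and let $j_0$ be the first index $j\ge0$ with $\alpha_0q^{-1/2}\theta^j<\frac14$. Set

$$\lambda_j=\alpha_0q^{-1/2}\theta^j\qquad(j\ge j_0),$$

and choose the earlier terms so that $\frac14>\lambda_0>\lambda_1>\cdots$. Then $\lambda_j\asymp\theta^j$, and $|\lambda_i-\lambda_j|\asymp\max\{\lambda_i,\lambda_j\}$ for $i\ne j$. Fix an integer $M\ge\mu_*+1$, and write $\Delta(a,b)=\max\{a/b,b/a\}$.

**Lemma 4.1** *Let $h(\lambda)=\sum_{n=0}^N\sum_{k=1}^Kh_{n,k}\big(\frac{\alpha_n}{\alpha_n+\lambda}\big)^k$. Then*

$$|h_{m,K}|\le C\sum_{j\ge0}|h(\lambda_j)|\,\Delta(\lambda_j,\alpha_m)^{-M},\qquad0\le m\le N,$$

*with $C$ independent of $N$, $m$ and the coefficients.*

**Proof**

*Step 1: a product of Blaschke type.* Put

$$\Theta_n(\lambda)=\prod_{k=1}^K\frac{\lambda+\alpha_n}{\lambda-\lambda_{(K+1)n+k}},\qquad\Theta=\prod_{n=0}^N\Theta_n.$$

Let $z$ be one of the points $\lambda_j$ or $-\alpha_m$. Every linear factor of $\Theta_n$ that does not vanish at $z$ has modulus $\asymp\max\{|z|,\alpha_n\}$ there.

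If $\alpha_n/|z|$ is below a small constant, then $|\Theta_n(z)|=1+O(\alpha_n/|z|)$. For $(K+1)n\ge j_0$ we have $\prod_{k=1}^K\lambda_{(K+1)n+k}=\alpha_n^K$. For these $n$ it follows that $|\Theta_n(z)|=1+O(|z|/\alpha_n)$ if $|z|/\alpha_n$ is below a small constant.

These two cases cover all but a bounded number of indices $n$, and the error terms form geometric series. Hence, uniformly in $N$:

- if $\lambda_j$ is not a pole of $\Theta$, then $|\Theta(\lambda_j)|\le C$;
- if $\lambda_j$ is a pole of $\Theta$, it is simple, with residue of modulus at most $C\lambda_j$;
- the limit of $|\alpha_m^K(\lambda+\alpha_m)^{-K}\Theta(\lambda)|$ as $\lambda\to-\alpha_m$ is $\asymp1$.

*Step 2: residues.* Let

$$\Psi(\lambda)=\frac{\alpha_m^M\lambda^{M-1}}{(\lambda+\alpha_m)\prod_{l=0}^{2M-2}(\lambda-\lambda_{(K+1)(m+l)})}.$$

The functions $\Psi$ and $\Theta$ have no common pole, and the zeros of $\Theta$ cancel all poles of $h$. So $h\Theta\Psi$ has at most simple poles, located at $-\alpha_m$ and at points $\lambda_j$. It is $O(\lambda^{-2})$ at infinity, and therefore its residues sum to zero.

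By Step 1, the residue at $-\alpha_m$ has modulus $\asymp|h_{m,K}|$. At a pole $\lambda_j$ of $\Theta$ the modulus of the residue is at most

$$C|h(\lambda_j)|\,\lambda_j|\Psi(\lambda_j)|\le C|h(\lambda_j)|\,\Delta(\lambda_j,\alpha_m)^{-M}.$$

At a pole $\lambda_j$ of $\Psi$ it is at most $C|h(\lambda_j)|$, and there $\lambda_j\asymp\alpha_m$. The assertion follows. ∎

**The operators.** Let $\mathcal X=\mathcal Y=\mathbb R\times\ell^2\times\ell^2$, with elements $x=(u,\zeta,\eta)$. Let $(f_j)_{j\ge0}$ be the standard basis of $\ell^2$, and define $Df_j=\sqrt{\lambda_j}f_j$. Put

$$r_n(\lambda)=\Big(\frac{\alpha_n}{\alpha_n+\lambda}\Big)^K\quad(n\ge0),\qquad r_{-1}=1.$$

Choose $\sigma\in(\frac12,1)$ such that

$$\beta_n:=\frac{2\alpha_n}{\alpha_n+\sigma^2}-r_{n-1}(\sigma^2)\ne0\qquad\text{for all }n\ge0.$$

This excludes only countably many $\sigma$, since each $\beta_n$ is a nonzero rational function of $\sigma^2$.

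Let $\omega\in\ell^2$ have positive entries and $\|\omega\|\le1$, and let $0<\gamma\le1$. We distinguish two cases.

*Case I: $\mu_*=K+s$.* Set $a=s$, $p=\gamma D^{2a}\omega$ and

$$F(u,\zeta,\eta)=\big(\sigma u\,e^{\langle p,\zeta\rangle},\ D\zeta,\ D\eta\big). \tag{14}$$

*Case II: $\mu_*<K+s$.* Set $a=t+\frac12$, $p=\gamma D^{2a}\omega$ and

$$F(u,\zeta,\eta)=\big(\sigma u,\ D\zeta+\gamma u^2D^{2t}\omega,\ D\eta\big). \tag{15}$$

Both operators are injective, compact and analytic on all of $\mathcal X$. We take

$$x^\dagger=0,\qquad x_0=(\tau,0,\tau f_0),\qquad\tau>0.$$

Then $T=\operatorname{diag}(\sigma,D,D)$. The factorization in Assumption 2.1 holds with

$$V(x)(u',\zeta',\eta')=\begin{cases}\sigma^{1-2t}\big(\sigma^{-2s}(e^{\langle p,\zeta\rangle}-1)u'+\gamma ue^{\langle p,\zeta\rangle}\langle\omega,\zeta'\rangle,\,0,\,0\big)&\text{in Case I},\\[2pt]\big(0,\,2\gamma\sigma^{-2s}uu'\omega,\,0\big)&\text{in Case II}.\end{cases}$$

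The Lipschitz constant of $V$ on $B$ and all norms $\|V_m\|$ are at most $C\gamma$. We fix $\gamma$, independently of $\omega$, so small that Assumption 2.1 holds.

The initial error is a sum of two eigenvectors of $A$. It therefore satisfies a Hölder source condition of every index $\mu$, with $\|w\|\le\tau(\sigma^{-2\mu}+\lambda_0^{-\mu})$.

We shall use data $y^\delta=(0,0,\xi)$. The third component decouples in (2), so the first two components $(u_n,\zeta_n)$ of $x_n^\delta$ are the same as for exact data.

**Lemma 4.2** *There are real numbers $b_{n,k}$ such that*

$$\zeta_{n+1}=\sum_{k=1}^Kb_{n,k}\big(\alpha_n(\alpha_n+D^2)^{-1}\big)^{K+1-k}p.$$

*If $\tau$ is sufficiently small, then $|b_{n,1}|\ge c\tau^2\alpha_n^{\mu_*-a}$ for all $n\ge0$. Neither $c$ nor the bound on $\tau$ depends on $\omega$.*

**Proof**
Consider the second component of (6). In Case I, use the first component of (6) to eliminate the first component of $d_{n,k}$. In both cases the result is

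$$\zeta_{n,k}=\alpha_n(\alpha_n+D^2)^{-1}(\zeta_{n,k-1}+b_{n,k}p),\qquad\zeta_{n,0}=0,$$

where

$$b_{n,k}=\begin{cases}u_n(u_{n,k}-u_{n,k-1})&\text{in Case I},\\ -\alpha_n^{-1}u_n(2u_{n,k}-u_n)&\text{in Case II}.\end{cases}$$

This proves the representation.

Applying (8) with index $K$ and $\varrho=C\tau$ gives

$$|u_n-\tau r_{n-1}(\sigma^2)|+\Big|u_{n,1}-\frac{\tau\alpha_n}{\alpha_n+\sigma^2}\Big|\le C\tau^2\alpha_n^K. \tag{16}$$

For small $\tau$ we obtain $|u_n|\ge c\tau\alpha_n^K$ and $|u_{n,1}-\tau|\ge c\tau$. This settles Case I, where $\mu_*-a=K$.

In Case II, suppose first that $(K,q)\ne(1,\frac12)$, so that again $\mu_*-a=K$. The quotient $\beta_n/\alpha_n$ tends to $2\sigma^{-2}$ if $K\ge2$, and to $(2-q^{-1})\sigma^{-2}\ne0$ if $K=1$. As no $\beta_n$ vanishes, $|\beta_n|\ge c\alpha_n$ for all $n$. By (16), $|2u_{n,1}-u_n|\ge c\tau\alpha_n$, which gives the claim.

If $(K,q)=(1,\frac12)$, then $\mu_*-a=2$ and $\beta_n/\alpha_n^2\to2\sigma^{-4}$. Hence $|\beta_n|\ge c\alpha_n^2$. The first component of (6), together with (8), yields

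$$|(\alpha_n+\sigma^2)u_{n+1}-\alpha_n\tau|\le2|u_n|\,\|d_{n,1}\|\le C\tau^2\alpha_n^2.$$

So (16) holds with $\alpha_n^2$ on the right. Thus $|2u_{n,1}-u_n|\ge c\tau\alpha_n^2$ and $|b_{n,1}|\ge c\tau^2\alpha_n^2$. ∎

**Theorem 4.3** *Let $\tau>0$ be fixed and sufficiently small. There are $c,\delta_0>0$, which may depend on $\tau$, with the following properties.*

*(i) For every $\delta\in(0,\delta_0]$ there are a weight $\omega$ and data satisfying (1) such that*
$$\operatorname{dist}(x^\dagger,\mathcal H^\delta)\ge c\,\delta^{\frac{2\mu_*}{2\mu_*+1}}.$$

*(ii) For the single operator given by $\omega_j=1/(j+2)$ and every $\delta\in(0,\delta_0]$ there are data satisfying (1) such that*
$$\operatorname{dist}(x^\dagger,\mathcal H^\delta)\ge c\,|\ln\delta|^{-1}\delta^{\frac{2\mu_*}{2\mu_*+1}}.$$

**Proof**

*Preliminaries.* Constants may now depend on $\tau$. Let $i$ be the first index with $\lambda_i\le\delta^{2/(2\mu_*+1)}$. For small $\delta$ we have $i>j_0$ and $\lambda_i\asymp\delta^{2/(2\mu_*+1)}$.

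For (i) take $\omega_j=c_0\Delta(\lambda_j,\lambda_i)^{-1/4}$, where $c_0>0$ is independent of $i$ and so small that $\|\omega\|\le1$. In both parts of the theorem,

$$\omega_j\ge c\,\omega_i\,\Delta(\lambda_j,\lambda_i)^{-1/4}\qquad(j\ge0). \tag{17}$$

Moreover $\omega_i=c_0$ in (i), and $\omega_i\asymp|\ln\delta|^{-1}$ in (ii).

Choose $y^\delta=(0,0,\xi)$ with

$$\xi=\frac{\delta}{\sqrt{M-K+1}}\sum_{l=0}^{M-K}f_{i+l}.$$

Consider an arbitrary finite affine combination

$$x=(u,\zeta,\eta)=\sum_{n=-1}^N\kappa_nx^\delta_{n+1},\qquad\sum_{n=-1}^N\kappa_n=1.$$

It suffices to prove $\|x\|\ge c\,\omega_i\lambda_i^{\mu_*}$, with $c$ independent of $N$ and the $\kappa_n$.

*Step 1: the second component controls the coefficients.* By Lemma 4.2, $\zeta=h(D^2)p$, where $h$ is as in Lemma 4.1 and $h_{n,K}=\kappa_nb_{n,1}$. In particular $|h(\lambda_j)|\le\|\zeta\|/p_j$.

We have $p_j=\gamma\lambda_j^a\omega_j$ and $\Delta(\lambda_j,\lambda_i)\le\Delta(\lambda_j,\alpha_n)\Delta(\alpha_n,\lambda_i)$. Thus (17) gives

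$$p_j^{-1}\le C\omega_i^{-1}\alpha_n^{-a}\,\Delta(\lambda_j,\alpha_n)^{a+1/4}\,\Delta(\alpha_n,\lambda_i)^{1/4}.$$

Since $M>a+\frac14$, Lemmas 4.1 and 4.2 imply

$$|\kappa_n|\le C\|x\|\,\omega_i^{-1}\alpha_n^{-\mu_*}\Delta(\alpha_n,\lambda_i)^{1/4},\qquad0\le n\le N. \tag{18}$$

*Step 2: the third component.* Put $\varphi=\sum_{n=-1}^N\kappa_nr_n$. On the third component, (2) is linear iterated Tikhonov regularization. Hence

$$\langle\eta,f_0\rangle=\tau\varphi(\lambda_0),\qquad\langle\eta,f_{i+l}\rangle=\big(1-\varphi(\lambda_{i+l})\big)\lambda_{i+l}^{-1/2}\langle\xi,f_{i+l}\rangle.$$

It follows that

$$|\varphi(\lambda_0)|\le C\|x\|,\qquad|1-\varphi(\lambda_{i+l})|\le C\|x\|\lambda_i^{-\mu_*}\quad(0\le l\le M-K). \tag{19}$$

*Step 3: an identity linking the two components.* Determine $\psi_0,\dots,\psi_{M-K}$ from

$$\sum_l\psi_l\theta^{-lj}=(\lambda_i/\lambda_0)^j,\qquad j\in\{0,K,K+1,\dots,M-1\}.$$

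This is a nonsingular Vandermonde system. Its matrix does not depend on $i$ and its right-hand side is bounded, so $|\psi_l|\le C$. The equations say that $\sum_l\psi_l\lambda_{i+l}^{-j}=\lambda_0^{-j}$ for the indicated $j$.

Set $E_n=\sum_l\psi_lr_n(\lambda_{i+l})-r_n(\lambda_0)$. The equation for $j=0$ gives $E_{-1}=0$. The Taylor series of $r_n(\lambda)$ in the variable $\alpha_n/\lambda$ starts with the power $K$, and the other equations cancel the powers $K,\dots,M-1$. Hence

$$|E_n|\le C\min\{1,(\alpha_n/\lambda_i)^M\},\qquad n\ge0.$$

By the definition of $\varphi$,

$$1=\sum_l\psi_l\big(1-\varphi(\lambda_{i+l})\big)+\varphi(\lambda_0)+\sum_{n=0}^N\kappa_nE_n.$$

Insert (18) and (19), and write $\rho_n=\alpha_n/\lambda_i$. This gives

$$1\le C\|x\|\,\omega_i^{-1}\lambda_i^{-\mu_*}\Big(1+\sum_{\rho_n\ge1}\rho_n^{1/4-\mu_*}+\sum_{\rho_n<1}\rho_n^{M-\mu_*-1/4}\Big).$$

Both geometric sums are bounded independently of $i$. The required bound on $\|x\|$ follows. ∎

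Theorem 4.3 holds even if the coefficients of the combination are chosen with knowledge of $x^\dagger$. To pass to arbitrary rules we use a reflection argument familiar from information-based complexity.

**Theorem 4.4** *Let $\mathcal X$ and $\mathcal Y$ be separable and infinite dimensional. Let $\mu\ge\frac12$ and $\nu=\min\{\mu,\mu_*\}$, and fix a sufficiently small $\varrho>0$. Then, as $\delta\to0$,*

$$\inf_{\hat x}\ \sup\ \|\hat x-x^\dagger\|\asymp\delta^{\frac{2\nu}{2\nu+1}}.$$

*The infimum runs over all post-processing rules, and the supremum over all $(F,x^\dagger,x_0,y^\delta)$ satisfying Assumption 2.1, (1) and (3). The constants may depend on $\varrho$.*

**Proof**
As $\|A\|\le1$, condition (3) also holds with index $\nu$. The upper bound therefore follows from Theorem 3.3.

For $\mu\le\mu_*$ the lower bound is the classical linear one. Let $F=T$ be linear with $\|T\|\le1$ and $Af=\lambda f$, where $\|f\|=1$ and $\lambda=(\delta/\varrho)^{2/(2\mu+1)}$. Both points $x_0\pm\varrho\lambda^\mu f$ are admissible solutions for the data $y^\delta=Tx_0$.

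For $\mu>\mu_*$, take the problem of Theorem 4.3(i), with $\tau$ so small that (3) holds. Let $\Pi$ be the orthogonal reflection in $\mathcal H^\delta$. Consider the operator $\tilde F=F\circ\Pi$ with solution $\Pi x^\dagger$, and keep $x_0$ and $y^\delta$.

The map $\Pi$ is an affine isometric involution that fixes $x_0$. Hence the new problem also satisfies Assumption 2.1, (1) and (3). By (2), its iterates are $\Pi x_n^\delta=x_n^\delta$. Also $\tilde F=F$ on $\mathcal H^\delta$. Every post-processing rule thus returns the same element for both problems. The two solutions are $2\operatorname{dist}(x^\dagger,\mathcal H^\delta)$ apart, so one of the two errors is at least $\operatorname{dist}(x^\dagger,\mathcal H^\delta)$. ∎

## 5. Discussion

**Condition (5).** If (5) holds on $B$, then $F'$ is Lipschitz continuous there. Theorem 3.3 applies with $s=t=0$ and recovers the range of [2].

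Conversely, the operator (14) satisfies (5) on $B$ with

$$R(\bar x,x)=\operatorname{diag}\big(e^{\langle p,\bar\zeta-\zeta\rangle},I,I\big),\qquad Q(\bar x,x)(u',\zeta',\eta')=\big(\sigma e^{\langle p,\bar\zeta\rangle}(\bar u-u)\langle p,\zeta'\rangle,0,0\big).$$

Here $\gamma_R,\gamma_Q\le C\gamma$, because $|\bar u-u|\le2\|T(\bar x-x)\|$. Condition (5) is preserved by the reflection in the last proof. Taking $s=0$, we see that the saturation index under (5) is exactly $K$, however small the positive constants $\gamma_R$ and $\gamma_Q$ are.

**Condition (5) with $Q=0$.** Put $V(x)=(R(x,x^\dagger)-I)U$, where $T=UA^{1/2}$. Then $F'[x]-T=V(x)A^{1/2}$ and

$$V(\bar x)-V(x)=(R(\bar x,x)-I)R(x,x^\dagger)U.$$

Indeed, both sides agree on the range of $A^{1/2}$ and vanish on its orthogonal complement. So Assumption 2.1 holds with $s=\frac12$, $t=0$ and $L=\gamma_R(1+\gamma_R)$.

For $s=\frac12$, the operator (14) has $\langle p,\zeta'\rangle=\gamma\langle\omega,D\zeta'\rangle$, and $D\zeta'$ is the second component of $F'[x](u',\zeta',\eta')$. The term $Q$ above can therefore be absorbed in $R$, still with $\gamma_R\le C\gamma$. The saturation index under (5) with $Q=0$ is thus exactly $K+\frac12$.

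A local factorization of this kind is known for the identification of $c$ in $-u''+cu=f$ when the state is bounded away from zero [8]. This is the first test problem in [2].

**Scope.** The lower bounds concern worst-case noise and geometric parameters $\alpha_n$. They do not apply to methods that use new information about $F$ outside $\mathcal H^\delta$, for instance by increasing $K$. We have not determined whether the logarithm in Theorem 4.3(ii) can be removed for a fixed operator.

For the IRGNM with a small source element, the conclusions are as follows.

- Under Lipschitz continuity of $F'$, and also under (5), the rate $\delta^{2/3}$ of [2] is the best that any post-processing rule can guarantee.
- Under (5) with $Q=0$, the Lepskij rule applied to $(x_n^\delta-qx_{n-1}^\delta)/(1-q)$ is order optimal for $\frac12\le\mu\le\frac32$. It reaches $\delta^{3/4}$, and no post-processing rule guarantees more.
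- Under Assumption 2.1 with $s\ge\frac32$ and $t=0$, the best attainable rate is $\delta^{3/4}$ for every $q\ne\frac12$, but $\delta^{5/6}$ for $q=\frac12$.
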